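# Asymptotically Exact Minimax Classification with Dyadic Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott and Nowak showed that a penalized dyadic decision tree (DDT) comes within a logarithmic factor of the minimax excess risk while adapting to noise, intrinsic dimension, relevant features and boundary smoothness. This paper reduces the factor to $1+o(1)$. A single DDT rule, computable in nearly linear time, is shown to attain both the minimax rate and the minimax constant on box-counting classes and Hölder boundary fragment classes with complexity exponent greater than one. The rule is given none of the parameters of the class. For boundary fragments, the normalized minimax risk is also shown to converge. The leaves of the tree carry local decision rules selected from the data, and the proof compares the tree with the Bayes rule for a prior obtained by resampling pieces of the true distribution.

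## I. Introduction

A minimax rate describes the difficulty of a classification problem only up to an unspecified factor, so a rule that attains it may still need many times more data than the best rule. This paper asks whether a decision tree can be asymptotically as good as the best rule, constant included.

The starting point is the work of Scott and Nowak [1]. Let $\kappa\ge1$ be their noise exponent, $\gamma\le1$ the smoothness of the Bayes decision boundary, $d^*$ the effective dimension, and $\rho=(d^*-1)/\gamma$. Their Theorems 6–9 bound the worst-case excess risk of one dyadic decision tree (DDT) rule by a multiple of $(\log n/n)^{\kappa/(2\kappa+\rho-1)}$. Their lower bounds have order
$$r_n=n^{-\kappa/(2\kappa+\rho-1)}.$$

We construct a DDT rule $\hat f_n$, also computable in nearly linear time, for which
$$\frac{\sup_{P\in\mathcal D}\,[\mathbb E R(\hat f_n)-R^*]}{\inf_{\tilde f_n}\sup_{P\in\mathcal D}\,[\mathbb E R(\tilde f_n)-R^*]}\longrightarrow1 \tag{1}$$
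on every class $\mathcal D$ of Section IV. The infimum includes rules that know $\mathcal D$ and have unlimited computing time. Each kind of adaptation studied in [1] is therefore asymptotically free.

**Noise level:** The rule needs neither $\kappa$ nor the constant in the noise condition.

**Intrinsic dimension:** The mass of a cell may scale with an unknown dimension, which need not be an integer.

**Relevant features:** Knowing which features determine the Bayes classifier would not improve even the leading constant.

**Boundary smoothness:** The same is true of the Hölder exponent, Hölder constant and orientation of a boundary fragment.

The argument has two parts. When $\rho>1$, most of the statistical difficulty lies near one critical resolution. Information at much coarser scales can be learned at negligible cost. This includes the location of the boundary patches and a short description, or *type*, of each patch. The tree therefore does almost as well as the best procedure that applies one local rule to all patches of each type. That procedure is the Bayes rule for the prior that resamples patches within types. We choose the types so that, after a small correction, resampling stays inside $\mathcal D$. The Bayes risk is then bounded by the minimax risk, whose value never has to be computed.

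The result has limits. The condition $\rho>1$ leaves out one case with $d^*\ge2$, namely $d^*=2$, $\gamma=1$. An exact constant also depends on details of the class that do not affect rates. We obtain (1) for the boundary fragment class of [1] as defined there, and for box-counting classes under the conventions of Section IV. For the other conventions discussed in Section V we obtain the rate $r_n$ without a logarithm. Finally, the rule is meant as a theoretical construction, and we make no claim about moderate sample sizes.

The rest of this section fixes notation and reviews earlier work. Section II defines the rule, and Section III gives its two basic risk bounds. Section IV introduces the classes and a lower bound. Section V states the main results. Computation is treated in Section VI, conclusions in Section VII, and proofs in Section VIII.

### A. Notation

Let $\mathcal X=[0,1]^d$ with Lebesgue measure $\lambda$. Labels are $\pm1$. For a finite measure $Q$ on $\mathcal X\times\{\pm1\}$ put
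$$\mu_Q(A)=Q(A\times\{\pm1\}),\qquad \nu_Q(A)=Q(A\times\{1\})-Q(A\times\{-1\}),\qquad \eta_Q=\frac{d\nu_Q}{d\mu_Q}.$$
Our $\eta$ is thus the $2\eta-1$ of [1]. With $\nu_Q^\pm$ the positive and negative parts of $\nu_Q$, the excess risk of a classifier $f$ is
$$\mathcal E_Q(f)=\nu_Q^+\{f=-1\}+\nu_Q^-\{f=1\}.$$
For a probability measure $P$ this equals $R(f)-R^*$, where $R(f)=P(f(X)\ne Y)$ and $R^*$ is the Bayes risk. We often omit the subscript $P$.

The minimax risk is $\mathcal M_n(\mathcal D)=\inf_{\tilde f_n}\sup_{P\in\mathcal D}\mathbb E\,\mathcal E_P(\tilde f_n)$, the infimum being over possibly randomized rules based on $n$ independent observations. The pure noise distribution $Q_0$ has $\mu_{Q_0}=\lambda$ and $\nu_{Q_0}=0$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

### B. Rates and Constants in Classification

Rates under boundary and noise assumptions go back to Mammen and Tsybakov [2] and Tsybakov [3], with further results in [4], [5]. Han [6] proved that empirical risk minimization attains $n^{-1/(1+\rho)}$ without a logarithm for $\rho>1$, under the strongest margin condition. Neural network classifiers are treated in [7], among other works. These results determine the risk at best up to a constant factor.

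Exact constants are known in neighboring problems. Kontorovich and Pinelis [8] found an exact asymptotic lower bound for agnostic learning in terms of the VC dimension. Korostelev, Simar and Tsybakov [9] gave an asymptotically efficient estimator of a monotone support boundary in Hausdorff distance. We know of no earlier adaptive or computationally efficient rule satisfying (1) for the classes considered here.

### C. Decision Trees

Oracle inequalities and exact algorithms for DDTs appear in [1], [10]. Trees whose leaves are decorated with nonconstant classifiers were studied in [11], [12]. Xu, Ghosh and Tan [13] recently analyzed optimal trees with unrestricted split points, obtaining rates up to logarithms.

We keep the principle of [1] that deeper nodes should be penalized less. Our criterion also inflates the empirical error by a factor close to one, in the manner of Catoni's bounds [14].

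### D. Empirical Bayes Thinking and Exact Adaptation

Exact minimaxity and exact adaptation in Gaussian estimation originate with Pinsker [15] and Efromovich and Pinsker [16]. The comparison with product subproblems and product priors comes from [17], [18]. The closest precedent for our approach is Zhang [19], who used Robbins' compound decision theory [20] to obtain exact adaptation over Besov balls. Learning the best sliding-window rule from the data is the idea of universal denoising [21], and simulating one experiment from another is due to Le Cam [22].

What is added here is a resampling scheme that respects constraints on a decision boundary at all scales, and a proof that a pruned tree learns the required side information at negligible cost.

## II. Decorated Dyadic Decision Trees

A *grid* is a vector $a\in[0,1]^d$ with $\max_i a_i=1$. Its level-$j$ partition $\mathcal P_j$ divides coordinate $i$ into $2^{\lfloor a_ij\rfloor}$ equal intervals, taken half-open except at the end of $[0,1]$. The partitions are nested, and their cell volumes $\lambda_j$ satisfy $2^{-d}\le\lambda_{j+1}/\lambda_j\le1/2$. A tree on this grid has root $\mathcal X$, and the children of an internal node are all its subcells at the next level.

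### A. Tables

Fix a level $\ell$, an integer $k\ge1$, a scale $U\ge1$ and a power of two $q$. Cells of $\mathcal P_\ell$ are called *blocks*, and cells of $\mathcal P_{\ell+k}$ are called *pixels*. If a pixel contains $N^+$ positive and $N^-$ negative points of a *fitting sample*, put
$$V=(N^++N^-)/U,\qquad W=(N^+-N^-)/\sqrt U .$$
The *symbol* of the pixel is $(\lfloor qV\rfloor,\lfloor qW\rfloor)$, with each entry clipped to $[-q^2,q^2]$.

The *window* of a block consists of the blocks at most $k$ positions away in each coordinate. Positions outside $\mathcal X$ count as empty. A *table* is a map from the symbols in a window to labels for the pixels of the central block. A *dictionary* is a list of $D\ge1$ tables.

A *decorated tree* has depth at most $\ell$. Each leaf carries a constant label, except that a leaf at level $\ell$ may instead carry a table from the dictionary. Once the tables have been evaluated on the fitting sample, the classifier is an ordinary DDT.

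### B. Pruning

Let $0<\beta_0\le\dots\le\beta_\ell\le1/2$, and write $j(A)$ for the level of a cell $A$. Let $\operatorname{err}(T,A)$ be the number of points of a separate *pruning sample* in $A$ that $T$ misclassifies. The tree $\hat T$ minimizes
$$\operatorname{crit}(T)=\sum_{A\text{ leaf}}(1+\beta_{j(A)})\operatorname{err}(T,A)+\sum_{A\text{ node}}\frac{\log(D+2)}{\beta_{j(A)}}. \tag{2}$$

### C. The Discrimination Rule

For large $n$, put $L=\lceil(\log n)^2\rceil$ and $n_0=n(1-2/L)$. Reserve $\lfloor n/L\rfloor$ observations for validation. From the others take a Poisson number with mean $n_0$, returning a constant classifier if too few are available. Give each point taken an independent uniform mark in $[0,1]$. For a given $\alpha$, the points with mark below $\alpha$ form the pruning sample, and the rest form the fitting sample.

Define
$$\Gamma(s)=s^4\,2^{sJ_s(2s^2+1)^{2J_s}},\qquad J_s=((2s+1)2^s)^d .$$
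Let $s_n$ be the largest positive integer with $\Gamma(s_n)\le L$, or $1$ if there is none. Then $s_n\to\infty$.

Compute $\hat T$ for every combination of the following:

- a grid whose entries are fractions with denominator at most $L$, and a level $\ell\le L$;
- weights $\beta_j=\min(1/2,\,2^{bj}/\sqrt n)$, with $b\in\{0,1/L,2/L,\dots,d\}$;
- a power of two $U\in[1,2n]$;
- $\alpha\in\{2^{-1},\dots,2^{-s_n}\}$, parameters $k,q,D\le s_n$, and a dictionary.

The rule $\hat f_n$ returns the candidate with the fewest validation errors.

The last item allows at most $\Gamma(s_n)$ choices, so there are $L^{2d+O(1)}$ candidates. Every real grid agrees through level $L$ with a listed grid: replace each $a_i$ by the largest listed fraction not exceeding it.

## III. Risk Bounds for Trees

### A. An Oracle Inequality

An exact constant requires an oracle inequality with leading factor one and no logarithm of the sample size.

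**Theorem 1.** *Fix the fitting sample, and let the pruning sample be a Poisson process with intensity $n_2P$. For every decorated tree $T$,*
$$\mathbb E\,\mathcal E_P(\hat T)\le\mathcal E_P(T)+\sum_{A\text{ leaf of }T}\beta_{j(A)}\mu(A)+\frac1{n_2}\sum_{A\text{ node of }T}\frac{\log(D+2)}{\beta_{j(A)}}.$$

The proof is in Section VIII-A.

### B. Tables Can Imitate Any Local Rule

A *pattern* is a vector $\theta=(v_i,t_i)_{i\le J}$. It is *admissible at scale $U$* if $0\le v_i\le1$ and $|t_i|\le v_i\sqrt U$ for all $i$. It then generates independent Poisson counts $N_i^\pm$ with means $(v_iU\pm t_i\sqrt U)/2$.

A *local rule* $\varphi$ maps these counts, possibly at random, into $\{\pm1\}^J$. Its loss is
$$\mathcal L_U(\theta,\varphi)=\sum_{i\le J}|t_i|\,\mathbb P(t_i\varphi_i<0).$$

When $\kappa>1$ the counts grow with $n$. The next lemma shows that a fixed alphabet of symbols nevertheless suffices. The second scale $U'$ is needed only for Theorem 4.

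**Lemma 1.** *Let $H\ge4$ be a power of two and let $\zeta=H^{-6}$. There are $q$ and $U_0$, depending only on $H$, with the following property. Suppose that $U=U'=1$ or that $U,U'\ge U_0$. Let $(\theta_B)$ be a finite family of patterns of length $J$, admissible at scale $U$. Then there are patterns $\bar\theta_B$, admissible at both scales, and numbers $e_B$ with average at most $CJ^2/H$, where $C$ is absolute, such that:*

1. *Each entry $(\bar v,\bar t)$ of $\bar\theta_B$ lies in $(\zeta\mathbb Z)^2$, with $|\bar t|\le1/\zeta$ and $\bar t$ between $0$ and the original entry $t$. Either $\bar v=\bar t=0$, or $\bar v\le v\le(1+H^{-2})\bar v$.*
2. *For every local rule $\varphi$ there is a randomized local rule $\varphi'$, using only the symbols, such that $\mathcal L_U(\theta_B,\varphi')\le\mathcal L_{U'}(\bar\theta_B,\varphi)+e_B$ for all $B$.*

The proof is in Section VIII-B.

## IV. Complexity and Noise Assumptions

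Throughout, $\rho>1$, $1\le\kappa<\infty$, $c_0>1$ and $c_2>0$. Put
$$\varepsilon_*=n^{-1/(2\kappa+\rho-1)},\qquad\text{so that}\qquad r_n=\varepsilon_*^\kappa .$$

### A. Box-Counting Classes

Call a cell $A$ *mixed* if both $\nu^+(A)$ and $\nu^-(A)$ are positive. These are exactly the cells on which no constant label is Bayes optimal.

Fix a grid, a constant $c_1\ge1$ and an exponent $0<\chi\le1/(1+\rho)$. Put $\varepsilon_j=\lambda_j^\chi$. Let $\mathcal D_{\rm BOX}$ be the set of distributions such that, for all $j\ge0$:

**B0** $\ \mu(A)\le c_0\varepsilon_j^{1+\rho}$ for every $A\in\mathcal P_j$.

**B1** $\ $The number of mixed cells in $\mathcal P_j$ is at most $c_1\varepsilon_j^{-\rho}$.

**B2** $\ \sum_{A\in\mathcal P_j}\min(\nu^+(A),\nu^-(A))\le(c_2\varepsilon_j)^\kappa$.

The sum in **B2** is the least excess risk of a classifier that is constant on the cells of $\mathcal P_j$. For $\kappa=1$ and $c_2=c_0c_1$, condition **B2** follows from the other two.

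A distribution is a *histogram* if $\mu$ and $\nu$ have constant Lebesgue densities on the cells of some $\mathcal P_j$. By a *box-counting class* we mean any subset of $\mathcal D_{\rm BOX}$ that contains all the histograms in $\mathcal D_{\rm BOX}$.

### B. Boundary Fragment Classes

Fix $1\le p<d$ and $0<\gamma\le1$ with $\rho=p/\gamma>1$, and let $c_1>0$. Write points of $\mathcal X$ as $(x,z,x'')$, where $x\in[0,1]^p$, $z\in[0,1]$, and $x''$ holds the remaining coordinates. Call $g$ *Hölder* if $|g(x)-g(x')|\le c_1|x-x'|^\gamma$ for all $x,x'$ in its domain.

The *boundary fragment class* $\mathcal D_{\rm BF}$ consists of the distributions for which there is a Hölder function $g:[0,1]^p\to[0,1]$ with:

**F0** $\ \mu\le c_0\lambda$.

**F1** $\ \eta\cdot(z-g(x))\ge0$, $\mu$-almost everywhere.

**F2** $\ |\eta|\le c_2|z-g(x)|^{\kappa-1}$, $\mu$-almost everywhere.

Condition **F2** excludes low noise near the boundary, and it is void when $\kappa=c_2=1$. We use the same name for the classes obtained by permuting coordinates or exchanging labels. The proofs for those are identical.

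### C. A Lower Bound

The following bound uses a standard construction and extends the lower bounds in [1]. Its role is to turn additive errors $o(r_n)$ into relative errors.

**Theorem 2.** *For every box-counting or boundary fragment class $\mathcal D$ there is $c>0$ such that $\mathcal M_n(\mathcal D)\ge c\,r_n$ for all $n$.*

The proof is in Section VIII-C.

## V. Exact Adaptation for Dyadic Decision Trees

The rule $\hat f_n$ depends only on $d$, the data and its own randomization. Our main result is the following.

**Theorem 3.** *Let $\mathcal D$ be a box-counting class or a boundary fragment class. Then $\mathcal M_n(\mathcal D)\asymp r_n$ and*
$$\sup_{P\in\mathcal D}\,[\mathbb E R(\hat f_n)-R^*]=(1+o(1))\,\mathcal M_n(\mathcal D).$$

The displayed identity passes to finite unions of classes, because the minimax risk of a union is at least that of each member.

For boundary fragments the normalized risk has a limit.

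**Theorem 4.** *For each boundary fragment class there is $C^*\in(0,\infty)$ such that*
$$\lim_{n\to\infty}\frac{\mathcal M_n(\mathcal D_{\rm BF})}{r_n}=\lim_{n\to\infty}\ \sup_{P\in\mathcal D_{\rm BF}}\frac{\mathbb E R(\hat f_n)-R^*}{r_n}=C^*.$$

The proofs are in Sections VIII-D and VIII-E. We now compare these results with the four theorems of [1].

### A. Noise Level

Let $d\ge3$, and take $a=(1,\dots,1)$, $\chi=1/d$ and $\rho=d-1$. Then $\varepsilon_j=2^{-j}$, and **B0** says that $\mu\le c_0\lambda$. A mixed cell meets the Bayes decision boundary, and condition 2B of [1] implies **B2**. The class in [1, Theorem 6] is therefore contained in $\mathcal D_{\rm BOX}$. On it, $\hat f_n$ has excess risk $O(n^{-\kappa/(2\kappa+d-2)})$, and on $\mathcal D_{\rm BOX}$ it satisfies (1).

Relation (1) also holds with a topological box count, provided the boxes are open. Replace **B1** by the requirement that some Bayes set have a boundary meeting the interiors of at most $c_12^{j(d-1)}$ cells of $\mathcal P_j$, for every $j$. This implies **B1**, since $\mu\ll\lambda$. Conversely, a histogram in $\mathcal D_{\rm BOX}$ satisfies the requirement: give each maximal unmixed cell an optimal constant label. The modified class is thus a box-counting class.

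We do not claim the exact constant when closed boxes are counted. Nor do we claim it when, as in 2B of [1], the noise condition refers to the tree closest to the Bayes classifier in volume instead of the tree with least risk.

### B. Data on a Manifold

Keep the same $a$ and $\chi$, and take $\rho=d'-1$ with $2<d'\le d$. Then **B0** is condition 0B of [1], and **B1** is condition 1C with mixed cells counted. For $\kappa=1$, Theorem 3 gives the rate $n^{-1/d'}$, removing the logarithm from [1, Theorem 7], and it gives (1) on $\mathcal D_{\rm BOX}$. It also covers every $\kappa>1$.

### C. Irrelevant Features

Suppose that the Bayes classifier depends on $d''\ge3$ coordinates. Let $a$ be the indicator of those coordinates, and take $\chi=1/d''$ and $\rho=d''-1$. For $\kappa=1$ the rate is $n^{-1/d''}$, which removes the logarithm from [1, Theorem 8]. Taking the union over all sets of $d''$ coordinates shows that feature selection has no cost in the constant. Entries $0<a_i<1$ describe intermediate degrees of relevance, and these are covered too.

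### D. Boundary Smoothness

Take $p=d-1$ and $\kappa=c_2=1$, and form the union over orientations and labelings. This is the class of [1, Theorem 9], except that [1] assigns the set $\{\eta=0\}$ to the positive class.

That difference has no effect. If $P$ satisfies **F0** and **F1**, mix it with an arbitrarily small multiple of the noiseless distribution having marginal $\lambda$ and the same boundary. The mixture has no ties and belongs to the class of [1]. For fixed $n$, the expected excess risk of any rule is continuous in total variation, so every rule has the same worst-case risk on the two classes.

Consequently, for $c_0>1$ and $(d,\gamma)\ne(2,1)$, the bound $O\big((\log n/n)^{\gamma/(\gamma+d-1)}\big)$ of [1] improves to
$$(C^*+o(1))\,n^{-\gamma/(\gamma+d-1)},$$
and no rule has a smaller constant.

## VI. Computational Considerations

The criterion (2) is additive, so it is minimized by the usual bottom-up comparison of each leaf option with the best split. A cell containing no pruning point is optimally a leaf with a constant label. Only $O(nL)$ cells are therefore visited for each candidate.

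Tables are evaluated on at most $n$ blocks. After the occupied pixels are sorted, each evaluation takes $L^{O(1)}$ operations. For fixed $d$, the whole rule takes $n(\log n)^{4d+O(1)}$ arithmetic operations.

The comparisons with [1] in Section V use only grids with at most one entry outside $\{0,1\}$. Restricting the rule to those grids preserves these conclusions. It reduces the cost to $O(n(\log n)^{C})$, with an exponent $C$ that does not depend on $d$.

## VII. Conclusions

For complexity exponent $\rho>1$, a dyadic decision tree computed in nearly linear time can match the minimax excess risk to first order, and it can do so on all the classes above at once.

Several questions remain. We have no closed form for $C^*$. The parameter $s_n$ grows extremely slowly, and a practical rule would have to fit its tables instead of enumerating them. At $\rho=1$ every scale contributes equally to our penalty, so the argument does not apply. Boundaries with $\gamma>1$ are not treated.

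## VIII. Proofs

### A. Proof of Theorem 1

For a cell $A$ of level $j$, let
$$Z_A=\max_{T_A}\big[n_2P(X\in A,\ T_A(X)\ne Y)-\operatorname{crit}(T_A)\big],$$
the maximum being over decorated trees rooted at $A$. We show by induction from level $\ell$ toward the root that $\mathbb Ee^{\beta_jZ_A}\le1$.

There are at most $D+2$ options at $A$: two labels and a split if $j<\ell$, or two labels and $D$ tables if $j=\ell$. The node penalty of $A$ contributes a factor $1/(D+2)$ to the exponential. Bounding the maximum by a sum, it suffices to show that each option has exponential moment at most one when this penalty is left out.

For a leaf option the error count is Poisson, with mean $x$ say. The moment is
$$\exp\big\{x\big(\beta_j+e^{-\beta_j-\beta_j^2}-1\big)\big\}\le1,$$
because $e^{-\beta-\beta^2}\le1-\beta$ on $[0,1/2]$. For a split, the variables $Z_{A'}$ of the children are independent. Jensen's inequality and the induction hypothesis give
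$$\prod_{A'}\mathbb Ee^{\beta_jZ_{A'}}\le\prod_{A'}\big(\mathbb Ee^{\beta_{j+1}Z_{A'}}\big)^{\beta_j/\beta_{j+1}}\le1 .$$

It follows that $\mathbb EZ_{\mathcal X}\le0$. Finally,
$$n_2R(\hat T)\le\operatorname{crit}(\hat T)+Z_{\mathcal X}\le\operatorname{crit}(T)+Z_{\mathcal X}.$$
Take expectations and use $\mathbb E\operatorname{err}(T,A)\le n_2\mu(A)$ in the terms multiplied by $\beta_{j(A)}$. ∎

### B. Proof of Lemma 1

We always take $q\ge H^6$. In this proof $C$ denotes absolute constants.

*The case $U=U'=1$.* If $v<H^{-2}$, put $\bar v=\bar t=0$. Otherwise round $v$ and $t$ toward zero in $\zeta\mathbb Z$. Admissibility and property 1 hold. Each Poisson mean, and each $|t|$, changes by at most $H^{-2}$.

The symbol determines the counts unless $V\ge q$, which has probability at most $1/q$. Let $\varphi'$ apply $\varphi$ to the decoded counts. Their joint law is within $3JH^{-2}$ in total variation of the law under $\bar\theta_B$. Since $|t|\le1$, we may take $e_B=4J^2H^{-2}$.

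For the rest of the proof, $U,U'\ge U_0$.

*Rounding.* Choose $\xi$ uniformly from $\zeta\mathbb Z\cap[0,H^{-4})$ and $\Theta$ uniformly from $\{H^2+1,\dots,2H^2\}$. Given $(v,t)$, let $v'$ be the largest point of $\xi+H^{-4}\mathbb Z$ not exceeding $v$. Define
$$S(v,t)=\begin{cases}v'&\text{if }H^{-2}\le v'\le1\text{ and }-\Theta\le t<\Theta,\\0&\text{otherwise.}\end{cases}$$
Put $\bar v=S(v,t)$. Let $\bar t$ be $t$ rounded toward zero in $\zeta\mathbb Z$ if $\bar v>0$, and let $\bar t=0$ otherwise. Property 1 holds, and the rounded patterns are admissible once $U_0\ge4H^8$.

All thresholds are multiples of $1/q$ in $(-q,q)$, so $S(V,W)$ is a function of the symbol. We have $\mathbb E(V-v)^2\le1/U$ and $\mathbb E(W-t)^2=v\le1$.

If $|V-v|<\zeta$, the lattice $\xi+H^{-4}\mathbb Z$ separates $V$ from $v$ with probability at most $H^{-2}$. One of $\pm\Theta$ separates $W$ from $t$ with probability at most $(|W-t|+1)H^{-2}$. Hence, for $U_0\ge H^{14}$,
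$$\mathbb P(S(V,W)\ne\bar v)\le4H^{-2},$$
where the probability includes the choice of $(\xi,\Theta)$.

Let $F_B$ be the event that $S(V_i,W_i)=\bar v_i$ for all entries of $\theta_B$. Fix $(\xi,\Theta)$ so that the average over $B$ of $\mathbb P(F_B^c)$ is at most $4JH^{-2}$.

*Simulation.* Consider an entry with $\bar v>0$, and let $I$ denote the second component of a symbol. Let $\mathbb P_0$ be the law of the counts with parameter $(\bar v,0)$ at scale $U'$. Given the observed value of $I$, draw new counts from $\mathbb P_0$ conditioned to have the same value of $I$. We claim that, for suitable $q$ and $U_0$, their law is within $CH^{-2}$ in total variation of the law with parameter $(\bar v,\bar t)$ at scale $U'$.

First, the distance between $N(t,v)$ and $N(\bar t,\bar v)$ is at most
$$C\big(|v-\bar v|/\bar v+|t-\bar t|/\sqrt{\bar v}\big)\le CH^{-2}.$$
For fixed $q$, the variable $I$ takes finitely many values. By the Berry–Esseen theorem, its laws under $(v,t)$ at scale $U$ and under $(\bar v,\bar t)$ at scale $U'$ are within $CH^{-2}$ when $U_0$ is large. Every value of $I$ then also has positive $\mathbb P_0$-probability.

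Second, if $I$ has the latter law, the simulated counts have density $\mathbb E_0[\Lambda\mid I]$ with respect to $\mathbb P_0$. Here
$$\Lambda=(1+u)^{N^+}(1-u)^{N^-},\qquad u=\bar t/(\bar v\sqrt{U'}),$$
is the density of the target law. Direct calculation gives $\mathbb E_0\Lambda^2=e^{\bar t^2/\bar v}$. Under $\mathbb P_0$, as $U'\to\infty$, the statistic $W$ at scale $U'$ converges in law to $W_\infty\sim N(0,\bar v)$, and
$$\log\Lambda=\log\Lambda_\infty(W)+o_P(1),\qquad \Lambda_\infty(w)=\exp\big(\bar tw/\bar v-\bar t^2/(2\bar v)\big).$$
Let $\psi_q$ equal the left endpoint value of $\Lambda_\infty$ on each bounded quantization interval, and zero on the two unbounded ones. By uniform integrability,
$$\mathbb E_0\big|\Lambda-\mathbb E_0[\Lambda\mid I]\big|\le2\,\mathbb E_0|\Lambda-\psi_q(W)|\longrightarrow2\,\mathbb E|(\Lambda_\infty-\psi_q)(W_\infty)|.$$
The limit tends to zero as $q\to\infty$, by dominated convergence. Only finitely many pairs $(\bar v,\bar t)$ are possible. Choosing first $q$ and then $U_0$ proves the claim.

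For an entry with $\bar v=0$, simulate zero counts, which is exact. Simulating the entries independently gives a joint error of at most $CJH^{-2}$.

*The rule.* Run the simulation with $S(V_i,W_i)$ in place of the unknown $\bar v_i$. On $F_B$ it can be coupled to agree with the simulation just analyzed. Put $\varphi_i'=\operatorname{sign}W_i$ if $S(V_i,W_i)=0$ or $W_i\notin[-H,H)$, with $\operatorname{sign}0=1$. Otherwise let $\varphi_i'$ be $\varphi_i$ applied to the simulated counts.

Let $E_i=\{|W_i-t_i|\ge\max(H,|t_i|/2)\}$. Chebyshev's inequality gives $|t_i|\mathbb P(E_i)\le2/H$. Outside $E_i$, an error requires $|t_i|\le2H$ and $W_i\in[-H,H)$. These remaining errors fall into three cases.

- Errors on $F_B^c$ contribute at most $2H\,\mathbb P(F_B^c)$.
- If $\bar v_i=0$, then $v_i<2H^{-2}$, because $|t_i|\le2H<\Theta$. On $F_B$ the label is $\operatorname{sign}W_i$, so errors contribute at most $\mathbb E|W_i-t_i|\le\sqrt2/H$.
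- If $\bar v_i>0$, errors on $F_B$ contribute at most the $i$th term of $\mathcal L_{U'}(\bar\theta_B,\varphi)$, plus $\zeta+2H\cdot CJH^{-2}$.

Summing over $i$ gives property 2 with $e_B=CJ^2/H+2HJ\,\mathbb P(F_B^c)$. The average of these numbers is at most $CJ^2/H$. ∎

### C. Proof of Theorem 2

We use Assouad's lemma [23, Theorem 2.12]: if experiments are indexed by $\sigma\in\{\pm1\}^m$ and neighboring ones are within $1/2$ in total variation, then every estimator of $\sigma$ has worst-case expected Hamming loss at least $m/4$.

In each construction below, $P_\sigma$ is the sum of a fixed measure with $\nu=0$ and $m$ pieces on disjoint rectangles. Each piece is uniform, with mass $u$ and mean label $\pm\delta$ determined by one coordinate of $\sigma$. Neighbors have squared Hellinger distance at most $2u\delta^2$. Their $n$-fold products are therefore within $1/2$ in total variation if $nu\delta^2\le1/8$. Mislabeling at least half of a rectangle costs at least $u\delta/2$, so in that case
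$$\mathcal M_n\ge mu\delta/8 .$$

*Box-counting classes.* Let $\ell$ be the first level with $\varepsilon_\ell\le\varepsilon_*$, and let $m_j$ be the largest power of two not exceeding $\varepsilon_j^{-\rho}$. Since $\chi\rho<1$, we have $m_{j+1}/m_j\le\lambda_j/\lambda_{j+1}$. Starting at the root, we can therefore select $m_{j+1}/m_j$ children of each selected level-$j$ cell.

Use the $m=m_\ell$ selected cells of level $\ell$, with
$$u=c\,\varepsilon_\ell^{1+\rho},\qquad\delta=c\,\varepsilon_\ell^{\kappa-1},\qquad c=\min\{1/2,\ (c_0-1)/2,\ c_2^\kappa\},$$
and add $(1-mu)Q_0$.

A cell of level $j\le\ell$ has mass at most $um_\ell/m_j+\lambda_j\le(1+2c)\varepsilon_j^{1+\rho}$. A cell of level $j>\ell$ has mass at most $u\lambda_j/\lambda_\ell+\lambda_j\le(1+c)\varepsilon_j^{1+\rho}$. Only selected cells of levels $j<\ell$ can be mixed, and for these levels the sum in **B2** is at most $mu\delta\le c^2\varepsilon_\ell^\kappa$. The $P_\sigma$ are thus histograms in $\mathcal D_{\rm BOX}$. Moreover $nu\delta^2\le c^3\le1/8$ and $mu\delta\asymp r_n$.

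*Boundary fragments.* Divide $[0,1]^p$ into $m=h^{-p}$ cubes $\Delta$ of side $h=1/\lceil\varepsilon_*^{-1/\gamma}\rceil$. With $c=\min(1/2,c_1/2,c_2)$, define the Hölder function
$$g_\sigma(x)=\tfrac12+c\,\sigma_\Delta\min\{\operatorname{dist}(x,\partial\Delta),h/4\}^\gamma,\qquad x\in\Delta .$$
Put $w=c(h/4)^\gamma$, $\delta=c(w/2)^{\kappa-1}$ and $\mu=\lambda$. Let $\eta=-\sigma_\Delta\delta$ where $x$ lies in the central cube of $\Delta$ of side $h/2$ and $|z-1/2|\le w/2$. Let $\eta=0$ elsewhere. Conditions **F0**–**F2** hold. Here $u=(h/2)^pw$, so again $nu\delta^2\le1/8$ and $mu\delta\asymp r_n$. ∎

### D. Proof of Theorem 3

Fix a small $\alpha=2^{-i}$, then a large $K$, and let $n\to\infty$. Constants $C,c>0$ depend only on the class, and $C_\alpha$ may also depend on $\alpha$. All estimates are uniform over $P\in\mathcal D$.

**Step 1: scales.** For a boundary fragment class, use the grid with $a_i=1$ on the coordinates of $x$, $a_i=\gamma$ on $z$, and $a_i=0$ elsewhere. Put $\chi=1/(1+\rho)$ and $\varepsilon_j=\lambda_j^\chi$. Then $\varepsilon_j\asymp2^{-\gamma j}$, and **B0** holds.

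For either kind of class, put $\omega=2\kappa+\rho+1$. Let $\ell$ be the last level with $\varepsilon_\ell\ge K\varepsilon_*$, and let $k=\lceil(\omega+1)\chi^{-1}\log_2K\rceil$. Then $\ell+k\le L$ for large $n$, and
$$\varepsilon_\ell\asymp K\varepsilon_*,\qquad\varepsilon_{\ell+k}\le CK^{-\omega}\varepsilon_* . \tag{3}$$

Let $U$ be the least power of two that is at least $n\varepsilon_*^{1+\rho}=\varepsilon_*^{2-2\kappa}$. Thus $U=1$ if $\kappa=1$, and $U\to\infty$ otherwise. Put $n_1=(1-\alpha)n_0$ and $n_2=\alpha n_0$.

The *pattern of a measure $Q$* on pixels $A_1,\dots,A_J$ is
$$v_i=n_1\mu_Q(A_i)/U,\qquad t_i=n_1\nu_Q(A_i)/\sqrt U .$$
By **B0** and (3), the patterns of $P$ are admissible when $K$ is large.

**Step 2: patches.** For a box-counting class, the *patches* are the mixed blocks. Put $m=1$ and $P^\circ=P$.

For a boundary fragment class, put $h=2^{-\ell}$ and $m=\lceil c_1\sqrt p\rceil+2$. Blocks have height in $[h^\gamma,2h^\gamma)$. Over each base cube $\Delta\subset[0,1]^p$ of side $h$, choose $m$ vertically consecutive blocks containing the graph of $g$ over $\Delta$. Their union is a patch.

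In this case $z-g(x)$ oscillates by at most $w_0=C\varepsilon_{\ell+k}$ on a pixel. Call a pixel *near* if the infimum of $|z-g(x)|$ on it is at most $w_0/\alpha$. Near pixels lie in the tube $|z-g(x)|\le w$, where $w=2w_0/\alpha$. Obtain $P^\circ$ from $P$ by setting $\eta=0$ on near pixels. Any other pixel $A$ lies on one side of the graph, and **F2** gives
$$|\nu(A)|\le c_2\big((1+\alpha)|z-g(x)|\big)^{\kappa-1}\mu(A)\quad\text{at every point of }A. \tag{4}$$

In both cases the patches form a family $\mathcal B$ of disjoint translates of one rectangle, each with $J\le m2^{dk}$ pixels. Call a cell of level $j\le\ell$ *active* if it is mixed or meets a patch. Parents of active cells are active.

There are at most $C\varepsilon_j^{-\rho}$ active cells at level $j$. For box-counting classes this is **B1**. For fragments, mixed cells meet the graph, and the patches over a base cube of side $2^{-j}$ lie in a vertical interval of length $C2^{-\gamma j}$. In particular,
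$$|\mathcal B|\sqrt U/n_1\le Cr_n,\qquad\mu\Big(\bigcup_{B\in\mathcal B}B\Big)\le C\varepsilon_\ell . \tag{5}$$

**Step 3: types.** Let $\theta_B$ be the pattern of $P^\circ$ on $B$. Apply Lemma 1 with $H$ the least power of two that is at least $4J^2/\alpha$, and with any permitted $U'$. This gives rounded patterns $\bar\theta_B$. We identify a rounded pattern on a patch with the measure that has this pattern and has constant densities on pixels.

For a box-counting class, the *type* $\tau(B)$ records the following numbers for the measure $\bar\theta_B$:

- $\mu(B)$, $\nu^+(B)$ and $\nu^-(B)$;
- for each $\ell\le j<\ell+k$, the contribution of the cells inside $B$ to the count in **B1** and to the sum in **B2**.

Each of these $2k+3$ numbers has at most $J\zeta^{-2}+1$ possible values.

For a fragment class, let $B$ have base $\Delta$, let $x_\Delta$ be the lowest corner of $\Delta$, and let $z_\Delta$ be the height of the bottom of $B$. The function
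$$g_\Delta(y)=h^{-\gamma}\big(g(x_\Delta+hy)-z_\Delta\big),\qquad y\in[0,1]^p,$$
is Hölder with values in $[0,2m]$. By the Arzelà–Ascoli theorem, the set of all such functions can be partitioned into at most $C_\alpha$ parts of uniform diameter at most $c_1\alpha^2/2$. The type $\tau(B)$ records the part containing $g_\Delta$ and the total mass of $\bar\theta_B$.

In both cases the logarithm of the number of types is at most $C_\alpha(\log K)^2$.

Let $\pi_\tau$ be the empirical distribution of $\bar\theta_B$ over the patches of type $\tau$. Define
$$\mathcal L^*_{U'}(\pi)=\min_\varphi\int\mathcal L_{U'}(\theta,\varphi)\,d\pi(\theta),\qquad\mathcal S(U')=\frac{\sqrt U}{n_1}\sum_{B\in\mathcal B}\mathcal L^*_{U'}(\pi_{\tau(B)}).$$

**Step 4: the tree competes with the local Bayes rules.**

**Lemma 2.** *Uniformly in $P$ and $U'$,*
$$\mathbb E\,\mathcal E_P(\hat f_n)\le\mathcal S(U')+\big(C\alpha+C_\alpha K^{-c}+o(1)\big)r_n .$$

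*Proof.* Suppose that each patch $B$ is labeled by a local rule $\varphi_B$, applied to the counts of a Poisson process with intensity $n_1P$. We first show that the expected excess risk on the patches is at most
$$\frac{\sqrt U}{n_1}\sum_B\mathcal L_U(\theta_B,\varphi_B)+C_\alpha K^{-1/2}r_n . \tag{6}$$

A constant label $y$ on a pixel $A$ costs
$$\min(\nu^+(A),\nu^-(A))+|\nu(A)|\,\mathbb I\{y\nu(A)<0\}.$$
For box-counting classes, (6) follows from this identity, **B2** and (3).

For fragments, near pixels cost at most $Cw^\kappa\le C_\alpha K^{-\omega}r_n$ in total. The other pixels are unmixed, and those in one patch cost at most $Ch^p\varepsilon_\ell^\kappa$. The total variation distance between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. On one patch, replacing $P$ by $P^\circ$ therefore changes the law of the data by at most
$$\Big(n\int_{B\cap\text{tube}}\eta^2\,d\mu\Big)^{1/2}\le C\big(nh^pw^{2\kappa-1}\big)^{1/2}\le C_\alpha K^{(\rho-\omega)/2}.$$
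Over the $h^{-p}$ patches this costs at most $C_\alpha K^{\kappa+(\rho-\omega)/2}r_n=C_\alpha K^{-1/2}r_n$. This proves (6).

For each type $\tau$, apply part 2 of Lemma 1 to the Bayes rule for $\pi_\tau$. The resulting rule is a mixture of deterministic functions of the symbols. Its total loss over patches of type $\tau$ is linear in the mixture, so some deterministic function does at least as well. With these functions as the $\varphi_B$, the bounds (5) and $J^2/H\le\alpha$ show that the first term of (6) is at most $\mathcal S(U')+C\alpha r_n$.

For large $K$ we have $k\ge m$, so the window of any block in a patch contains the whole patch. The chosen functions can then be implemented with one table for each type and each of the $m$ positions in a patch. This dictionary satisfies $\log(D+2)\le C_\alpha(\log K)^2$. The parameters $\alpha,k,q,D$ stay in a finite set as $n\to\infty$, so the dictionary is eventually among those tried by $\hat f_n$.

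Let $T$ split every active cell of level below $\ell$. Give the blocks in patches their tables. All other leaves are unmixed, so they can be given labels with zero excess risk.

Choose $b$ within $1/L$ of $\chi(1+\rho)\sum_ia_i/2$. Then
$$\beta_j\asymp\varepsilon_j^{-(1+\rho)/2}/\sqrt n\qquad(j\le\ell).$$
The right side is at most $1/K$, so the cap at $1/2$ is inactive. The tree $T$ has at most $C\varepsilon_j^{-\rho}$ nodes at level $j$, and their total mass is at most $C\varepsilon_j$. The two remainder terms in Theorem 1 therefore sum to at most
$$\frac{C_\alpha\log(D+2)}{\sqrt n}\sum_{j\le\ell}\varepsilon_j^{(1-\rho)/2}\le C_\alpha(\log K)^2K^{(1-\rho)/2}r_n .$$
Here the sum is dominated by its last term because $\rho>1$, and $\varepsilon_*^{(1-\rho)/2}/\sqrt n=r_n$.

The fitting and pruning samples can be coupled with independent Poisson processes of intensities $n_1P$ and $n_2P$, except on an event of probability at most $e^{-cn/L^2}$. By Hoeffding's inequality, validation over $L^{2d+O(1)}$ candidates adds at most $C\sqrt{L\log L/n}$ in expectation. Both errors are $o(r_n)$, since $\kappa/(2\kappa+\rho-1)<1/2$. ∎

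Because $|\bar t|\le1/\zeta$, the bound (5) gives $\mathcal S(U)=O(r_n)$ for fixed $\alpha$ and $K$. Together with Lemma 2 and Theorem 2, this proves $\mathcal M_n\asymp r_n$.

**Step 5: resampling.** Define a random measure $Q$ as follows. Independently for each patch $B$, choose a patch $B'$ uniformly among those of the same type, and place the pattern $\bar\theta_{B'}$ on $B$. On each pixel outside the patches, spread the $\mu_P$-mass of that pixel uniformly and set $\nu_Q=0$.

The mass of each patch is part of its type. Hence the total mass $|Q|$ is deterministic, and by (5) it lies in $[1-\alpha,1]$ for large $n$.

Suppose that we observe a Poisson process with intensity $n_1Q$. Given the pixel counts, the positions of the points carry no information about $Q$. By independence, the posterior mean of $\nu_Q$ on a patch depends only on the counts in that patch, and it has constant density on each pixel. The Bayes classifier therefore applies the local Bayes rule on every patch, and
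$$\inf_{\tilde f}\mathbb E\,\mathcal E_Q(\tilde f)=\mathcal S(U). \tag{7}$$

The next lemma compares such a Bayes risk with the minimax risk. We write $\Psi Q$ for the image of $Q$ when a map $\Psi$ is applied to the features.

**Lemma 3.** *Let $Q$ be a random measure with finitely many values and deterministic total mass in $[1-\alpha,1]$. Let $\Psi:\mathcal X\to\mathcal X$ be a fixed Borel injection. Suppose that*
$$Q'=(1-\sqrt\alpha)\,\Psi Q+\big(1-(1-\sqrt\alpha)|Q|\big)Q_0 \tag{8}$$
*always belongs to $\mathcal D$. If $N$ is a positive integer and $N_1\ge(1-\alpha)(1-\sqrt\alpha/4)N$, then the Bayes excess risk for a Poisson process with intensity $N_1Q$ is at most*
$$\big(\mathcal M_N(\mathcal D)+e^{-\alpha N/12}\big)/(1-\sqrt\alpha).$$

*Proof.* Apply $\Psi$ to the observed points and add independent pure noise points. This produces a Poisson process with intensity $N_1Q'/(1-\sqrt\alpha)$, without knowledge of $Q$. Its expected size is at least $(1+\sqrt\alpha/2)N$, so it has at least $N$ points except with probability $e^{-\alpha N/12}$.

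Apply a rule arbitrarily close to minimax to $N$ of these points, chosen at random, and call its output $f$. The lemma follows from $\mathcal E_{Q'}(f)=(1-\sqrt\alpha)\,\mathcal E_Q(f\circ\Psi)$. ∎

The coefficient of $Q_0$ in (8) lies in $[\sqrt\alpha,\sqrt\alpha+\alpha]$. It remains to choose $\Psi$ so that $Q'\in\mathcal D$.

**Step 6: membership for box-counting classes.** Let $\bar P$ be the value of $Q$ in which every patch keeps its own rounded pattern. By part 1 of Lemma 1,
$$\mu_{\bar P}(A)\le\mu_P(A),\qquad\nu^\pm_{\bar P}(A)\le\nu^\pm_P(A)$$
for every pixel, and hence for every cell of level at most $\ell+k$. So $\bar P$ satisfies **B0**–**B2** at those levels. Now consider any value of $Q$.

- For $j<\ell$, each cell has the same $\mu$, $\nu^+$ and $\nu^-$ as under $\bar P$, by the definition of types.
- For $\ell\le j<\ell+k$, the count in **B1** and the sum in **B2** equal those of $\bar P$. Each cell has the mass of some level-$j$ cell under $\bar P$.
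- For $j\ge\ell+k$, no cell is mixed. Each cell has mass at most $c_0\varepsilon_{\ell+k}^{1+\rho}\lambda_j/\lambda_{\ell+k}\le c_0\varepsilon_j^{1+\rho}$, since $\chi(1+\rho)\le1$.

Thus $Q$ satisfies **B0**–**B2** at all levels. Take $\Psi$ to be the identity. Then $\nu_{Q'}=(1-\sqrt\alpha)\nu_Q$, so **B1** and **B2** hold for $Q'$. Condition **B0** holds too, because $\lambda_j\le\varepsilon_j^{1+\rho}$ and
$$(1-\sqrt\alpha)c_0+\sqrt\alpha+\alpha\le c_0\qquad\text{when }\sqrt\alpha\le c_0-1 .$$
Hence $Q'$ is a histogram in $\mathcal D_{\rm BOX}$, and so $Q'\in\mathcal D$.

**Step 7: membership for boundary fragments.** If the patch over $\Delta$ receives the pattern from $\Delta'$, put
$$\tilde g(x_\Delta+hy)=z_\Delta+h^\gamma g_{\Delta'}(y).$$
This defines $\tilde g:[0,1]^p\to[0,1]$. The definition of types, (4), and part 1 of Lemma 1 give three properties:

(a) $\tilde g$ is Hölder on each base cube of side $h$, and it is uniformly within $c_1\alpha^2h^\gamma/2$ of a function that is Hölder on $[0,1]^p$.

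(b) $\mu_Q\le c_0\lambda$ and $1-\alpha\le|Q|\le1$.

(c) $\eta_Q\cdot(z-\tilde g(x))\ge0$ and $|\eta_Q|\le c_2(1+\alpha)^\kappa|z-\tilde g(x)|^{\kappa-1}$ almost everywhere.

The function $\tilde g$ may jump between cubes. We repair this by opening small gaps.

**Lemma 4.** *There is $\alpha_0>0$, depending only on the class, such that the following holds for $\alpha\le\alpha_0$ and any integer $1/h$. There is a Borel injection $\Psi$, depending only on $\alpha$ and $h$, for which* (a)–(c) *imply $Q'\in\mathcal D_{\rm BF}$.*

*Proof.* Let $o(x)$ be the center of the base cube containing $x$. Put
$$\psi(x)=(1-\alpha)x+\alpha\,o(x),\qquad\Psi(x,z,x'')=\big(\psi(x),(1-\alpha)^2z,x''\big).$$
Each coordinate of $o(x)$ is nondecreasing in the corresponding coordinate of $x$. Therefore $|\psi(x)-\psi(x')|\ge(1-\alpha)|x-x'|$ always, and $|\psi(x)-\psi(x')|\ge\alpha h$ for points in different cubes. For such points, (a) gives
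$$|\tilde g(x)-\tilde g(x')|\le c_1|x-x'|^\gamma+c_1\alpha^2h^\gamma\le c_1\big((1-\alpha)^{-1}+\alpha\big)|\psi(x)-\psi(x')|^\gamma .$$
The final bound also holds within a cube. Since $(1-\alpha)^{-1}+\alpha\le(1-\alpha)^{-2}$, the function $\hat g=(1-\alpha)^2\tilde g\circ\psi^{-1}$ is Hölder on the range of $\psi$. Extend it to $[0,1]^p$ by McShane's formula $\inf_y\{\hat g(y)+c_1|x-y|^\gamma\}$ [24], and clip to $[0,1]$. The result is Hölder.

We have $\eta_{Q'}=0$ outside the range of $\Psi$, so **F1** holds with $\hat g$. The density of $\mu_{Q'}$ is at most
$$(1-\sqrt\alpha)(1-\alpha)^{-p-2}c_0+\sqrt\alpha+\alpha=c_0-(c_0-1)\sqrt\alpha+O(\alpha),$$
which gives **F0** for small $\alpha$. Pure noise accounts for a fraction at least $\sqrt\alpha/c_0$ of this density. Hence
$$|\eta_{Q'}|\le(1-\sqrt\alpha/c_0)(1+\alpha)^\kappa(1-\alpha)^{-2(\kappa-1)}\,c_2|z-\hat g(x)|^{\kappa-1}.$$
The factor before $c_2$ is at most one for small $\alpha$, which gives **F2**. ∎

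**Step 8: conclusion.** Take $U'=U$. Combine Lemma 2, (7), and Lemma 3 with $N=n$ and $N_1=n_1$. This gives
$$\sup_{P\in\mathcal D}\mathbb E\,\mathcal E_P(\hat f_n)\le\frac{\mathcal M_n(\mathcal D)}{1-\sqrt\alpha}+\big(C\alpha+C_\alpha K^{-c}+o(1)\big)r_n .$$
Divide by $\mathcal M_n(\mathcal D)$ and use Theorem 2. Let $n\to\infty$, then $K\to\infty$, and finally $\alpha\to0$. The upper limit of the ratio in (1) is at most one. The ratio is at least one by definition. ∎

### E. Proof of Theorem 4

Keep the notation of Section VIII-D. We compare $\hat f_n$ with the minimax rule for a much larger sample, by tiling the cube with reduced copies of the resampled measure.

For an integer $M\ge1$ put
$$U'=UM^{2\gamma(\kappa-1)},\qquad N_1=n_1M^{\gamma(2\kappa+\rho-1)},\qquad N(M)=\big\lfloor nM^{\gamma(2\kappa+\rho-1)}\big\rfloor .$$
This $U'$ is permitted in Lemma 1, and we use it in Step 3.

Define the folding map $\Pi$ on $[0,1]^p$ by $\Pi(x)_i=\operatorname{dist}(Mx_i,2\mathbb Z)$. It is $M$-Lipschitz, so $M^{-\gamma}g\circ\Pi$ is Hölder. Up to faces, it maps each grid cube of side $h/M$ onto a base cube of side $h$.

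Construct a random measure $Q_M$ using an independent copy of the resampled measure $Q$ for each small cube. For $x$ in that cube and $z\le M^{-\gamma}$, set
$$\frac{d\mu_{Q_M}}{d\lambda}(x,z,x'')=\frac{d\mu_Q}{d\lambda}(\Pi(x),M^\gamma z,x''),$$
$$\eta_{Q_M}(x,z,x'')=M^{-\gamma(\kappa-1)}\eta_Q(\Pi(x),M^\gamma z,x'').$$
For $z>M^{-\gamma}$, let $Q_M$ agree with $Q_0$.

The mass of $Q$ over each base cube is deterministic, so $|Q_M|=M^{-\gamma}|Q|+1-M^{-\gamma}$. Properties (a)–(c) hold for $Q_M$ with side $h/M$, the boundary on each small cube being the corresponding copy of $M^{-\gamma}\tilde g\circ\Pi$. Lemmas 3 and 4 therefore apply to $Q_M$.

Each patch now has $M^p$ reduced and possibly reflected copies, with independent patterns. Pixel volumes are multiplied by $M^{-p-\gamma}$, and $p=\gamma\rho$. Under intensity $N_1Q_M$, a pixel carrying the entry $(\bar v,\bar t)$ thus has Poisson counts with means $(\bar vU'\pm\bar t\sqrt{U'})/2$. As in (7), the Bayes excess risk equals
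$$M^p\,\frac{\sqrt{U'}}{N_1}\sum_B\mathcal L^*_{U'}(\pi_{\tau(B)})=M^{-\gamma\kappa}\,\mathcal S(U').$$
Lemmas 2–4 now give
$$\sup_P\mathbb E\,\mathcal E_P(\hat f_n)\le\frac{M^{\gamma\kappa}\big(\mathcal M_{N(M)}+e^{-\alpha N(M)/12}\big)}{1-\sqrt\alpha}+\big(C\alpha+C_\alpha K^{-c}+o(1)\big)r_n, \tag{9}$$
where the $o(1)$ does not depend on $M$.

Let $C^*=\liminf_N\mathcal M_N/r_N$, which lies in $(0,\infty)$ by Theorem 3. Fix $n$. Since $\mathcal M_N$ is nonincreasing in $N$ and $N(M+1)/N(M)\to1$, the lower limit along the sequence $N(M)$ is also $C^*$. Moreover $M^{\gamma\kappa}r_{N(M)}\to r_n$ as $M\to\infty$. Taking the lower limit in $M$ in (9) yields
$$\frac{\mathcal M_n}{r_n}\le\sup_P\frac{\mathbb E\,\mathcal E_P(\hat f_n)}{r_n}\le\frac{C^*}{1-\sqrt\alpha}+C\alpha+C_\alpha K^{-c}+o(1).$$
Let $n\to\infty$, then $K\to\infty$, then $\alpha\to0$. Both normalized risks converge to $C^*$. ∎
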